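\documentclass[10pt,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\one}{\mathbf 1}
\newcommand{\Fb}{\bar F}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotically Exact Threshold of SIS Processes with Poisson Transmission and Arbitrary Recovery Times on Lattices of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the susceptible-infected-susceptible (SIS) process with Poisson transmissions of rate $\beta$ and a general recovery time $R$. Mean-field theory predicts that the epidemic threshold depends on $R$ only through its mean. We prove this for the stochastic process on lattices of large degree, uniformly over all recovery distributions. For every $\varepsilon>0$ there is $d_0$ such that, on every translation-invariant graph on $\mathbb Z^k$ of degree $d\ge d_0$, a single infection dies out if $\beta dE[R]<1$ and survives with positive probability if $\beta dE[R]\ge1+\varepsilon$. The number $d_0$ does not depend on the dimension, the neighborhood, or the law of $R$, which may be deterministic or have infinite mean. We also treat finite networks with large spectral radius $\rho$, maximum degree $O(\rho)$, and at most $\exp(\rho^c)$ nodes, where $c=c(\varepsilon)>0$. In units of $1/(\beta\rho)$, their mean extinction time from a random node jumps from $O(1)$ to at least $\exp(\rho^c)$ as $\beta\rho E[R]$ goes from $1-\varepsilon$ to $1+\varepsilon$.
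\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hether} an infection dies out or persists is the first question asked of a spreading model, be it for a disease, a computer virus, or a piece of news~\cite{PS}. For the Markovian susceptible-infected-susceptible (SIS) model, or contact process~\cite{Harris}, extinction on a finite network is fast if $\beta\rho<\delta$, where $\beta$ and $\delta$ are the transmission and recovery rates and $\rho$ is the spectral radius~\cite{Ganesh}. On lattices of degree $d$, the corresponding condition $\beta d<\delta$ becomes exact as $d\to\infty$, both in high dimension~\cite{HL,Griffeath} and for long-range interactions~\cite{BDS}.

Observed recovery times are often far from exponential. Ogura and Preciado~\cite{OP} therefore studied an SIS model with phase-type transmission and recovery times, and obtained a rigorous sufficient condition for stability. They observed numerically that the resulting stability region hardly moves when the variance of the recovery time changes. In fact, for exponential transmission times their condition is equivalent to $\beta\rho E[R]<1$, where $R$ is the recovery time (Remark~\ref{rem:OP}). Since the condition is only sufficient, this does not tell us whether the \emph{true} threshold is insensitive to the law of $R$.

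Earlier work points in both directions. Insensitivity holds in the mean-field approximation~\cite{Cator}. For a homogeneously mixing population, it holds for the quasi-stationary regime~\cite{Neal} and for the mean extinction time~\cite{BBN}. On the other hand, the variability of $R$ strongly affects network epidemics without reinfection~\cite{Kuulasmaa,WS}. On lattices, the authors in~\cite{GLM} studied extinction and survival for deterministic recovery times, and non-exponential recoveries driven by a viral load were considered in~\cite{Seiler}. The renewal contact process~\cite{FMUV} is a different model, whose recovery clocks run independently of the infection.

In this paper, we show that for exponential transmission times the mean-field threshold is asymptotically exact on all lattices of large degree, \emph{uniformly in the law of $R$} (Theorem~\ref{thm:lattice}). We also prove a converse to the condition of~\cite{OP} for finite networks whose spectral radius is comparable to the maximum degree and exceeds a large power of the logarithm of the number of nodes (Theorem~\ref{thm:finite}).

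There are two obstacles. First, the process is not monotone in the usual coupling. An extra infection can block a longer one, and nodes that recover simultaneously cannot reinfect each other. Second, the mean of $R$ may be shared equally among $M$ widely separated time scales. When $M\gg d$, a neighborhood rarely contains an infection of any given scale, so there is no law of large numbers that is uniform in $R$. Our main tool is a submodular version of the workload of a queue, whose drift is controlled by a truncated mean of $R$ alone. We combine it with an induction over time scales. Either some scale carries enough of the mean to sustain the epidemic, or the reach of a long infection grows while almost none of the mean is used up.

Section~\ref{sec:prelim} collects notation and two auxiliary lemmas. Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:blocks} constructs the workload, and Section~\ref{sec:criteria} gives two criteria for survival. In Section~\ref{sec:threshold}, we show that one of them always applies and complete the proofs.

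\section{Mathematical Preliminaries}\label{sec:prelim}

Graphs are undirected, simple, and of bounded degree, and $A$ denotes the adjacency matrix. A \emph{lattice of degree $d$} is a graph on $\mathbb Z^k$, $k\ge1$, in which $x$ and $y$ are adjacent if and only if $y-x\in\mathcal N$, where $\mathcal N=-\mathcal N$ is any set of $d$ nonzero vectors. We write $\one_Y$ and $\one\{\cdot\}$ for indicators, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm.

For a set function $\psi$, let $\nabla_y\psi(Y)=\psi(Y\cup\{y\})-\psi(Y)$. We call $\psi$ \emph{monotone submodular} if $\psi(\emptyset)=0$ and $\nabla_y\psi(Y)\ge\nabla_y\psi(Y')\ge0$ whenever $Y\subset Y'$ and $y\notin Y'$. An example is a concave nondecreasing function, vanishing at zero, of $w(Y)=\sum_{x\in Y}w(x)$ with $w\ge0$.

The first lemma turns a large Rayleigh quotient into a weight that is bounded away from zero on its support.

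\begin{lemma}\label{lem:weight}
Let $0<\eta\le1/10$ and $\kappa\ge1$. Let $Q$ be a symmetric nonnegative matrix with row sums at most $\kappa$. Suppose that a nonzero, finitely supported $f\ge0$ satisfies $\ip f{Qf}\ge(1-\eta)\|f\|^2$. Then there are a nonempty $B\subset\operatorname{supp}f$ and a function $w$, vanishing outside $B$, such that on $B$
\[
c\le w\le1,\qquad Qw\ge(1-4\eta)w,
\]
where $c>0$ depends only on $\eta$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $\Lambda=2\kappa/\eta$. Pairs on which the values of $f$ differ by a factor larger than $\Lambda$ contribute at most $\eta\|f\|^2$ to $\ip f{Qf}$. Partition the support according to the value of $\log f$, using intervals of length $\eta^{-1}\log\Lambda$ with a uniformly random offset. Each remaining pair is separated with probability at most $\eta$. Hence some piece of $f$, after rescaling, is a nonzero function $g$ with nonzero values in $[c_1,1]$, where $c_1=\Lambda^{-1/\eta}$, and $\ip g{Qg}\ge(1-3\eta)\|g\|^2$.

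Put $c_2=\eta c_1/4$, and let $h$ maximize
\[
\ip h{Qh}-(1-4\eta)\|h\|^2-2c_2\textstyle\sum_xh(x)
\]
over $[0,1]^{\operatorname{supp}g}$. The value at $g$ is positive, so $B=\operatorname{supp}h$ is nonempty. The partial derivatives at $h$ are nonnegative on $B$, that is, $Qh\ge(1-4\eta)h+c_2$ there. Take $w=(h+c_2\one_B)/2$.
\end{proof}

The second lemma is the contour estimate for oriented percolation~\cite[Section~10]{Durrett}.

\begin{lemma}\label{lem:contour}
Let the sites $(i,n)\in\mathbb Z^2$ with $i+n$ even be open or closed, in such a way that any $s$ given sites are all closed with probability at most $p^s$. Then a given site starts an infinite open path with steps $(i,n)\to(i\pm1,n+1)$, except with probability at most $\sum_{s\ge4}3^sp^{s/4}$.
\end{lemma}

No independence is needed here. A finite cluster is enclosed by a contour, there are at most $3^s$ contours of length $s$, and each forces at least $s/4$ specified sites to be closed.

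\section{SIS Model with General Recovery Times}\label{sec:model}

\subsection{Model and Main Results}

Let $R$ be any random variable with values in $(0,\infty)$. The following is the model of~\cite{OP} with exponential transmission times.

\begin{definition}\label{def:model}
Each ordered pair $(x,y)$ of neighbors carries an independent Poisson process of rate $\beta$, said to be \emph{directed at} $y$. Its points have independent \emph{marks} distributed as $R$. Each node $x$ has a \emph{residual} $r_x(t)\ge0$, which decreases at unit speed while positive, and $x$ is \emph{infected} when $r_x(t)>0$. A point on $(x,y)$ is an \emph{attempt} if $x$ is infected. If moreover $y$ is not infected, then $r_y$ is set to the mark, and we say that $y$ starts an \emph{episode} of that length. At time $0$, a single node $o$ starts an episode whose length is an independent copy of $R$.
\end{definition}

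Let $\zeta$ be the first time at which no node is infected. The epidemic \emph{survives} if $P(\zeta=\infty)>0$, and \emph{dies out} otherwise. Our main result is the following.

\begin{theorem}\label{thm:lattice}
For every $\varepsilon\in(0,1/2]$ there is $d_0(\varepsilon)$ with the following property. On every lattice of degree $d\ge d_0(\varepsilon)$, for every $\beta>0$ and every law of $R$, the epidemic dies out if $\beta dE[R]<1$ and survives if
\[
1+\varepsilon\le\beta dE[R]\le\infty .
\]
\end{theorem}

We do not know that survival is monotone in $\beta$. Let therefore $\beta_-$ be the infimum of the rates at which the epidemic survives, and $\beta_+$ the supremum of those at which it dies out.

\begin{corollary}
As $d\to\infty$, both $\beta_-dE[R]$ and $\beta_+dE[R]$ tend to $1$, uniformly over lattices of degree $d$ and laws of $R$ with finite mean. If $d\ge d_0(1/2)$ and $E[R]=\infty$, the epidemic survives for every $\beta>0$.
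\end{corollary}

The second result requires no symmetry of the network.

\begin{theorem}\label{thm:finite}
For $\varepsilon\in(0,1/2]$ and $\kappa\ge1$, there are $c=c(\varepsilon)>0$ and $\rho_0(\varepsilon,\kappa)$ with the following property. Consider a finite graph with spectral radius $\rho\ge\rho_0$, maximum degree at most $\kappa\rho$, and at most $\exp(\rho^c)$ nodes. Let $o$ be a uniformly random node. Then, for every $\beta>0$ and every law of $R$,
\begin{align*}
\beta\rho E[R]\le1-\varepsilon\ &\Longrightarrow\ \beta\rho E[\zeta]\le1/\varepsilon,\\
\beta\rho E[R]\ge1+\varepsilon\ &\Longrightarrow\ \beta\rho E[\zeta]\ge\exp(\rho^c).
\end{align*}
\end{theorem}

\begin{remark}\label{rem:OP}
Let $R$ be of phase type, with initial vector $\phi$ and subgenerator $\mathsf T$. The bound in~\cite{OP} gives a positive decay rate exactly when the Metzler matrix $\beta A\otimes(\phi\one^\top)+I\otimes\mathsf T^\top$ is Hurwitz. This holds if and only if $\beta A\otimes\phi\one^\top(-\mathsf T^\top)^{-1}$ has spectral radius less than one, that is, $\beta\rho E[R]<1$.
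\end{remark}

The subcritical statements are the usual first-moment bound. An episode makes on average $\beta E[R]$ attempts on each neighbor. Hence the expected number of episodes of generation $j$ at $y$ is at most $(\beta E[R])^j(A^j)_{oy}$. On a lattice, the sum over $j$ and $y$ is finite if $\beta dE[R]<1$. In Theorem~\ref{thm:finite}, its average over $o$ is at most $1/\varepsilon$, so $E[\zeta]\le E[R]/\varepsilon$.

It remains to prove the supercritical statements. After rescaling time, we may work under the following assumption.

\begin{assumption}\label{assm}
The graph is either a lattice of degree $d$, in which case $\kappa=1$, or a finite graph with spectral radius $d$, maximum degree at most $\kappa d$, and at most $e^{\sqrt d}$ nodes. Moreover, $\beta=1/d$, $E[R]\ge1+\varepsilon$, and $d$ is sufficiently large in terms of $\varepsilon$ and $\kappa$.
\end{assumption}

We put $Q=A/d$, $\gamma=\varepsilon/20$, $N=\lceil\sqrt d\,\rceil$, and
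\[
\Fb(t)=P(R>t),\qquad m(t)=E[\min(R,t)]=\int_0^t\Fb .
\]
The function $m$ is continuous and concave, and $t\Fb(t)\le m(t)$. Define $t_0<t_1$ by
\[
m(t_0)=1+10\gamma,\qquad m(t_1)=1+15\gamma\le3/2 .
\]
These times can be arbitrarily large. From now on, the positive constants $c,C$, which may change from line to line, depend only on $\varepsilon$ and $\kappa$. We write $o(1)$ for a quantity bounded by a function of $d,\varepsilon,\kappa$ that tends to zero as $d\to\infty$.

\subsection{Open Systems}

In the absence of monotonicity, we cannot discard infections arriving from outside a region. We instead let an adversary control them.

\begin{definition}
An \emph{open system} on a finite set $U$ of nodes starts from arbitrary residuals and uses the edges inside $U$ as in Definition~\ref{def:model}. In addition, finitely many independent marked Poisson processes of rate $1/d$ are directed at nodes of $U$. At each of their points, an arbitrary rule decides whether the point is an attempt. The rule may use the past and independent randomness, but neither the mark of the point nor the future.
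\end{definition}

Let $\F_t$ be the history up to time $t$, including marks. Given $\F_t$, the restriction of the epidemic, or of an open system, to a finite set is an open system started at time $t$. The length of each new episode is distributed as $R$ and is independent of what precedes it, so Wald's identity applies.

Failure probabilities that are bounded against every adversary multiply. The proof is the dynamic programming argument familiar from the parallel repetition of one-player games.

\begin{lemma}\label{lem:product}
Let $U_1,\dots,U_n$ be disjoint finite sets, and let $E_i$ be an event determined by the residuals in $U_i$ during $[t,t+\tau]$. Suppose that $E_i$ has probability at most $p$ in every open system on $U_i$ started at time $t$. Then, in the epidemic, $P(\bigcap_iE_i\mid\F_t)\le p^n$.
\end{lemma}

\begin{proof}
Condition on $\F_t$, shift time so that $t=0$, and fix $i$. A record $\omega$ is a finite list of points directed at $U_i$, with their times, edges, marks, and, for edges entering $U_i$, decisions. Let $g(\omega)$ be the indicator of $E_i$ when these are the only such points in $[0,\tau]$, and let $\Lambda$ be the total rate of such points.

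Given a function $G(s,\omega)$, define $\mathcal TG(s,\omega)$ as follows: append a point at time $s$, average $G(s,\cdot)$ over its mark, maximize over its decision if there is one, and average over its edge. Monotone iteration from zero gives a measurable $G$ with values in $[0,1]$ such that
\[
G(s,\omega)=e^{-\Lambda(\tau-s)}g(\omega)+\int_s^\tau\!\Lambda e^{-\Lambda(u-s)}\,\mathcal TG(u,\omega)\,du .
\]
Thus $\partial_sG=\Lambda(G-\mathcal TG)$. If $\omega_s$ is the record up to time $s$, then $G_i(s)=G(s,\omega_s)$ is a supermartingale under every rule, and a martingale under the maximizing rule. Its terminal value is $\one_{E_i}$, so $G_i(0)\le p$.

In the epidemic, the $G_i$ are nonnegative, bounded, and of finite variation, and they have no common jumps. Their product is therefore a supermartingale.
\end{proof}

\section{Blocks and Submodular Workloads}\label{sec:blocks}

In this section, we find finite sets in which a sparse infection is supercritical and a dense one is unlikely to run out of susceptible neighbors. We then define the workload of such a set.

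\subsection{Blocks}

For $Y\subset B$, let $b(Y)=\ip{\one_Y}{Q\one_{B\setminus Y}}$. If $Y$ is the set of infected nodes of $B$, then episodes start in $B$ at rate at least $b(Y)$. Adding a node to $Y$ changes $b(Y)$ by at most $\kappa$.

\begin{definition}
A \emph{block} is a nonempty finite set $B$ with a weight $w\colon B\to[c_0,1]$, extended by zero, such that:
\begin{enumerate}
\item[(B1)] $Qw\ge(1-\gamma)w$ on $B$.
\item[(B2)] Let a random set $Z$ contain one prescribed node, and contain each other node independently with probability at most $1-e^{-3\kappa}$. Then, with probability at least $1-e^{-\sqrt d}$, we have $b(Y)\ge c_0|Y|$ for all $Y\subset Z\cap B$.
\end{enumerate}
\end{definition}

On a lattice, let $\mathbf u$ be a longest vector of $\mathcal N$, and put $\pi(x)=\ip x{\mathbf u}/\|\mathbf u\|^2$. Then $\pi$ changes by at most $1$ along an edge.

\begin{proposition}\label{prop:block}
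There are $c_0>0$ and $L\in\mathbb N$, depending only on $\varepsilon$ and $\kappa$, such that the graph contains a block $B$. On a lattice, we can choose $B$ so that $\pi(B)$ lies in a half-open interval of length $L$.
\end{proposition}

\begin{proof}
We first reduce (B2) to (B1) in two situations. By (B1), each node of $B$ has at least $cd$ neighbors in $B$. Let $J$ be the set of nodes of $B$ with fewer than $c_1d$ neighbors in $B\setminus Z$. For small $c_1$, Hoeffding's inequality gives $P(x\in J)\le e^{-cd}$. Also,
\begin{equation}\label{eq:offJ}
b(Y)\ge c_1|Y\setminus J|\qquad(Y\subset Z\cap B).
\end{equation}
If $|B|\le e^{\sqrt d}$, then $J=\emptyset$ with the required probability, and (B2) follows after decreasing $c_0$.

Suppose instead that the graph is a lattice, $|B|\le L^d$, and
\begin{equation}\label{eq:sse}
b(Y)\ge c|Y|\qquad(Y\subset B,\ |Y|\le d^5).
\end{equation}
We use the counting argument of~\cite{Alon}. From a connected set of more than $d^5$ nodes, we can greedily select $d^2$ nodes at mutual distances at least $3$ that are connected by steps of length $3$. There are at most $L^d(d^6)^{d^2}$ such selections in $B$. The selected nodes have disjoint neighborhoods, so they all lie in $J$ with probability at most $e^{-cd^3}$. Hence, with probability at least $1-e^{-\sqrt d}$, every component of $J$ has at most $d^5$ nodes. Applying \eqref{eq:sse} in each component gives $b(Y)\ge c|Y\cap J|-|Y\setminus J|$. Together with \eqref{eq:offJ}, this proves (B2).

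For a finite graph, it now suffices to apply Lemma~\ref{lem:weight} to a Perron vector with $\eta=\gamma/4$.

For a lattice, put $\eta_1=\gamma/8$, $\eta_2=\eta_1/16$, and $L=\lceil1/\eta_2\rceil$. Cut the lattice into slabs according to $\pi$, using intervals of length $L$ with a random offset. An edge is cut with probability at most $1/L$. Thus any nonzero, finitely supported $f\ge0$ has a restriction to a slab whose Rayleigh quotient for $Q$ is smaller by at most $\eta_2$.

If some $f\ge0$ supported on at most $d^5$ nodes has Rayleigh quotient at least $1-\eta_1$, restrict it to a slab and apply Lemma~\ref{lem:weight} with $\eta=2\eta_1$. This gives (B1) with $|B|\le d^5$, and we are done.

Otherwise, let $f^2$ be the distribution of $\sum_{\mathbf s\in\mathcal N}n_{\mathbf s}\mathbf s$, where the $n_{\mathbf s}$ are independent and uniform on $\{1,\dots,L\}$. A shift by $\mathbf s\in\mathcal N$ changes this distribution by at most $1/L$ in total variation, so $\ip f{Qf}\ge1-\eta_2$. Restricting to a slab and applying Lemma~\ref{lem:weight} with $\eta=2\eta_2$, we obtain $|B|\le L^d$ and $Qw\ge(1-\eta_1/2)w$ on $B$. For $Y\subset B$ with $|Y|\le d^5$ and $g=w\one_Y$, we have $\ip g{Qg}\le(1-\eta_1)\|g\|^2$, and so
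\[
b(Y)\ge\ip g{Qw}-\ip g{Qg}\ge\tfrac12\eta_1\|g\|^2 .
\]
This proves \eqref{eq:sse}.
\end{proof}

On a lattice, we use the blocks $B_i=B+iL\mathbf u$, $i\in\mathbb Z$, and the regions
\[
U(i,j)=U(j,i)=\bigcup_{iL\le h\le jL}(B+h\mathbf u)\qquad(i\le j).
\]
Regions with disjoint index intervals are disjoint. Every node of $B_i$ is joined to $B_j$ by a path of $L|i-j|$ edges inside $U(i,j)$.

A set is \emph{occupied} if it contains an infected node. A block $B$ is \emph{$H$-stalled} if the set $Y=\{x\in B:0<r_x\le H\}$ satisfies $b(Y)<c_0|Y|$.

\begin{lemma}\label{lem:stall}
Let $m(H)\le3$, and consider the epidemic given $r_o(0)$. The event that $B$ is $H$-stalled at time $t$ is contained in an event $\mathcal J_t(B)$ of probability at most $e^{-\sqrt d}$. The latter depends only on the points directed at $B$ whose time plus mark lies in $(t,t+H]$.
\end{lemma}

\begin{proof}
Let $Z$ consist of $o$ and of the nodes at which such a point, with time at most $t$, is directed. The numbers of these points at different nodes are independent Poisson variables with means at most $\kappa\int_0^\infty P(s<R\le s+H)\,ds=\kappa m(H)$. Every node with $0<r_x(t)\le H$ lies in $Z$. Let $\mathcal J_t(B)$ be the event that the conclusion of (B2) fails.
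\end{proof}

\subsection{Workloads}

Let $I_t(s)=\{x:r_x(t)>s\}$, so that $I_t=I_t(0)$ is the infected set. For a monotone submodular $\psi$ and $0\le s_1<s_2$, consider the \emph{workload}
\[
W_t=\int_{s_1}^{s_2}\psi(I_t(s))\,ds .
\]
Between infections, its derivative is
\begin{equation}\label{eq:loss}
\psi(I_t(s_2))-\psi(I_t(s_1))\ge-\psi(I_t(s_1)).
\end{equation}
When $y$ starts an episode of length $R$, the workload increases by $\int_{s_1}^{s_2}\one\{s<R\}\nabla_y\psi(I_{t^-}(s))\,ds$. By submodularity, the mean of this jump is at least
\begin{equation}\label{eq:gain}
\bigl(m(s_2)-m(s_1)\bigr)\nabla_y\psi(I_{t^-}(s_1)).
\end{equation}
These bounds involve the law of $R$ only through $m$. We say that a process has \emph{drift} at least (at most) $g_t$ if subtracting $\int_0^tg_s\,ds$ makes it a submartingale (supermartingale).

For a block $(B,w)$, we fix from now on
\[
\psi(Y)=\bigl(1+\min(w(Y),N)\bigr)^{1-\gamma}-1 .
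\]
This function is monotone submodular with $\nabla_y\psi\le1$. For $Y\subset B$, it satisfies
\begin{equation}\label{eq:psisize}
c\min(|Y|,N)^{1-\gamma}\le\psi(Y)\le N^{1-\gamma}.
\end{equation}

\begin{lemma}\label{lem:psi}
If $Y\subset B$ and $|Y|<N$, then
\[
\sum_{y\in B\setminus Y}(Q\one_Y)(y)\,\nabla_y\psi(Y)\ge(1-4\gamma)\psi(Y).
\]
\end{lemma}

\begin{proof}
Let $z=w(Y)\le N-1$. By (B1) and the symmetry of $Q$,
\[
\sum_{y\in B\setminus Y}(Q\one_Y)(y)w(y)\ge\Bigl(1-\gamma-\frac Nd\Bigr)z\ge(1-2\gamma)z .
\]
Moreover, for $y\in B\setminus Y$,
\[
\nabla_y\psi(Y)\ge\frac{(1-\gamma)w(y)}{(2+z)^\gamma}\ge\frac{(1-2\gamma)w(y)}{(1+z)^\gamma}.
\]
Finally, $\psi(Y)\le z(1+z)^{-\gamma}$.
\end{proof}

The exponent $1-\gamma$ costs little in growth rate, and it yields the following amplification.

\begin{corollary}\label{cor:amp}
In an open system containing $B$, for every $T>0$,
\begin{multline*}
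E\int_0^T\min(|I_t\cap B|,N)\,dt\\
\ge cN^\gamma E\int_0^T\one\{I_t\cap B\ne\emptyset\}\,dt-Nt_0 .
\end{multline*}
\end{corollary}

\begin{proof}
Take $s_1=0$ and $s_2=t_0$. Since $m(t_0)(1-4\gamma)\ge1+4\gamma$, Lemma~\ref{lem:psi} and \eqref{eq:loss}--\eqref{eq:psisize} show that $W$ has drift at least
\[
c\one\{I_t\cap B\ne\emptyset\}-2N^{1-\gamma}\one\{|I_t\cap B|\ge N\}.
\]
Integrate, use $0\le W\le t_0N^{1-\gamma}$, and multiply by $N^\gamma/2$.
\end{proof}

\section{Survival Criteria}\label{sec:criteria}

Both criteria rest on a comparison with oriented percolation. Put $v=\exp(-d^{1/10})$.

\subsection{Comparison with Oriented Percolation}

On a lattice, fix $g\in\mathbb N$, $\tau>0$, and $0<H\le2\tau$ with $m(H)\le3$. \emph{Group $i$} consists of the blocks $B_{ig},\dots,B_{ig+g-1}$. The region $U_i=U((i-1)g,(i+2)g-1)$ contains the groups $i-1$, $i$, and $i+1$. It is \emph{congested} in a time interval of length $\tau$ if the times for which its $3g$ blocks are $H$-stalled add up to at least $3gv\tau$. Suppose also that some configurations of residuals in a group are declared \emph{lit}, and that a lit group is occupied.

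\begin{lemma}\label{lem:comparison}
Suppose that, in every open system on $U_i$ in which group $i$ is lit at time $0$, and for $j=i\pm1$, the following event has probability $o(1)$: group $j$ is not lit at time $\tau$, and $U_i$ is not congested in $[0,\tau]$. Then, for the epidemic given $r_o(0)$,
\[
P(\zeta=\infty)\ge P(\text{group $1$ is lit at time }\tau)-o(1).
\]
\end{lemma}

\begin{proof}
Let $E(i,n)$ be the event that group $i$ is lit at $n\tau$, an adjacent group is not lit at $(n+1)\tau$, and $U_i$ is not congested in between. Let $E'(i,n)$ be the event of congestion in this interval, with stalling replaced by the larger events $\mathcal J_t$. By Markov's inequality,
\begin{equation}\label{eq:congested}
P(E'(i,n))\le e^{-\sqrt d}/v=o(1).
\end{equation}
Choose $p=o(1)$ that bounds this probability, and also that of $E(i,n)$ in every open system. Call $(i,n)$ closed if $E(i,n)$ or $E'(i,n)$ occurs.

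Among any $s$ sites, at least $s/9$ have the same residues of $i$ and $n$ modulo $3$. For such sites, the events $E'$ are independent by Lemma~\ref{lem:stall}. Any $s'$ of their events $E$ occur together with probability at most $p^{s'}$, by Lemma~\ref{lem:product} and successive conditioning on $\F_{n\tau}$. Assign to each of these sites one of the two reasons for being closed, and keep the more frequent reason. Summing over assignments shows that all $s$ sites are closed with probability at most $(2\sqrt p)^{s/9}$.

By Lemma~\ref{lem:contour}, an infinite open path starts at $(1,1)$ with probability $1-o(1)$. If group $1$ is lit at time $\tau$, then so is every group along this path at the corresponding time.
\end{proof}

\subsection{A Time Scale Carrying a Large Part of the Mean}

The first criterion is the condition
\begin{equation}\label{eq:conc}
m(2S)-m(S)\ge N^{-\gamma/4}\quad\text{for some }S\in[t_0,t_1].
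\end{equation}
The workload of $\psi$ grows while fewer than $N$ nodes of the block are infected. When more are infected, \eqref{eq:conc} will ensure that long episodes are produced fast enough to offset its decrease.

\begin{proposition}\label{prop:first}
Assume \eqref{eq:conc}. On a lattice, the epidemic survives. On a finite graph, $E[\zeta]\ge v^{-1/3}$ for every $o\in B$.
\end{proposition}

\begin{proof}
\emph{Step 1: a Lyapunov function.} Put $K=\lceil N^{1/4}\rceil$ and $\lambda=N^{-\gamma/2}$. In an open system containing $B$, define
\[
\Xi_t=\int_0^S\!\psi(I_t(s))\,ds+\lambda\!\int_S^{2S}\!\!\min(|I_t(s)\cap B|,K)\,ds
\]
and $V_t=\exp(-\gamma\Xi_t/S)$. The jumps of $\Xi$ lie in $[0,2S]$, and $1-e^{-\gamma x}\ge(1-2\gamma)\gamma x$ for $0\le x\le4$. Hence $V$ has drift at most $-\gamma V_tD_t/S$, where $D_t$ is $1-2\gamma$ times the mean rate of increase of $\Xi$ through jumps, minus its rate of continuous decrease. We always have $D_t\ge-2N^{1-\gamma}$, and $D_t\ge0$ if $B$ is unoccupied.

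Let $Y=I_t\cap B$ and $n'=|I_t(S)\cap B|$. We distinguish three cases.

(a) Suppose that $n'<K$ and $1\le|Y|<N$. We have $(1-2\gamma)(1-4\gamma)m(S)\ge1+2\gamma$, so Lemma~\ref{lem:psi} gives $D_t\ge2\gamma\psi(Y)-\lambda n'$. By \eqref{eq:psisize}, $\psi(Y)\ge cn'K^{-\gamma}$, while $\lambda K^\gamma=o(1)$. Thus $D_t\ge\gamma\psi(Y)\ge c$.

(b) Suppose that $n'<K$, $|Y|\ge N$, and $B$ is not $S$-stalled. Then $b(Y)\ge c_0(N-K)-\kappa K\ge cN$. Applying \eqref{eq:gain} and \eqref{eq:conc} to the second term of $\Xi$, we obtain $D_t\ge cN^{1-3\gamma/4}-2N^{1-\gamma}\ge1$.

(c) Suppose that $n'\ge K$. Then $\Xi_t\ge cSK^{1-\gamma}$, and so $V_t\le v$.

Therefore $V$ has drift at most
\begin{equation}\label{eq:err}
\mathcal E_t=\frac NS\bigl(v+\one\{B\text{ is $S$-stalled at }t\}\bigr).
\end{equation}
Note that $V=1$ when $B$ is unoccupied, whereas $V\le1-c$ when a node of $B$ has residual greater than $S$.

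\emph{Step 2: finite graphs.} By \eqref{eq:conc}, the event $r_o(0)>S$ has probability at least $N^{-\gamma/4}/S$. On this event, optional stopping and Lemma~\ref{lem:stall} show that $B$ becomes unoccupied by time $t$ with conditional probability at most $1-c+2Nvt/S$. Taking $t=Sv^{-1/2}$ gives $E[\zeta]\ge cN^{-\gamma/4}v^{-1/2}\ge v^{-1/3}$.

\emph{Step 3: spreading on a lattice.} Take $g=1$, $H=S$, and $\tau=d^{2L+1}S$. Write $\Xi^i$ and $V^i$ for the processes of $B_i$, and call $B_i$ lit if $V^i\le1/d$. We treat the passage from $B_0$ to $B_1$ in an open system on $U_0$; the other cases are identical.

Let $Y_h=B_1-h\mathbf u$, so that $Y_0=B_1$ and $Y_L=B_0$. Define
\[
\Theta_t=\sum_{h=1}^Ld^{-2h}\int_0^S\one\{I_t(s)\cap Y_h\ne\emptyset\}\,ds\le S
\]
and $\tilde V=V^1e^{-\gamma\Theta/S}\ge V^1/2$. Define $D_t$ as before, now for $\Xi^1+\Theta$, whose jumps are at most $3S$. If $B_1$ is occupied, the new term lowers $D_t$ by at most $2d^{-2}$, which does not affect (a)--(c).

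Suppose that $B_0$ is occupied and $B_1$ is not. Let $h\ge1$ be the least index for which $Y_h$ is occupied. Then the unoccupied set $Y_{h-1}$ receives attempts at rate at least $1/d$. By \eqref{eq:loss} and \eqref{eq:gain},
\[
D_t\ge cd^{1-2h}-2d^{-2h}\ge d^{-2L}.
\]
Let $\sigma$ be the first time at which $B_0$ is unoccupied. We have shown that, up to time $\sigma$, the process $\tilde V$ has drift at most $-\alpha\tilde V_t+\mathcal E_t$. Here $\alpha=\gamma d^{-2L}/S$, and $\mathcal E_t$ is \eqref{eq:err} for $B_1$.

Let $\sigma'$ be the first time at which the stalled times of the three blocks of $U_0$ add up to $3v\tau$. For each block, the integral of \eqref{eq:err} up to $\min(\tau,\sigma')$ is at most $4Nvd^{2L+1}\le d^{-2}$. Optional stopping for $V^0$ and for $e^{\alpha t}\tilde V_t$ gives
\begin{gather*}
P(\sigma\le\tau<\sigma')\le V^0_0+d^{-2},\\
E\bigl[\tilde V_\tau\one\{\tau<\min(\sigma,\sigma')\}\bigr]\le e^{-\gamma d}+d^{-2}.
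\end{gather*}
By Markov's inequality,
\begin{equation}\label{eq:spread}
P(V^1_\tau>1/d,\ \tau<\sigma')\le V_0^0+o(1).
\end{equation}
This verifies the hypothesis of Lemma~\ref{lem:comparison}.

By translation invariance, we may take $o\in B_0$. On the event $r_o(0)>S$, which has positive probability, \eqref{eq:spread} and \eqref{eq:congested} show that $B_1$ is lit at time $\tau$ with conditional probability at least $c-o(1)$. Lemma~\ref{lem:comparison} now gives survival.
\end{proof}

\subsection{Long Episodes with a Long Reach}

On a lattice, define $q(\ell,T)$ as the supremum of the expected fraction of $[0,T]$ during which $B_j$ is unoccupied. The supremum is over $|i-j|\le\ell$ and over open systems on $U(i,j)$ in which some node of $B_i$ has initial residual at least $T$. Splitting the time interval gives $q(\ell,nT)\le q(\ell,T)$ for $n\in\mathbb N$.

The larger the reach $\ell$, the less of the mean is needed on a single time scale.

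\begin{proposition}\label{prop:second}
Let $\ell\ge N^{\gamma/8}$ and $q(\ell,T)\le1/2$. Suppose that some multiple $\tau$ of $T$ satisfies
\[
\ell T\le\tau\le t_1,\qquad\tau\Fb(2\tau)\ge\ell^{-1/2}.
\]
Then the epidemic survives.
\end{proposition}

\begin{proof}
Take $g=\lfloor\ell/2\rfloor$ and $H=2\tau$. Call a group lit if it contains a node with residual at least $\tau$. Consider an open system on $U_i$ in which group $i$ is lit at time $0$, and let $j=i\pm1$.

Split $[0,\tau]$ into $\tau/T\ge\ell$ intervals of length $T$. In each, the occupied fraction of time, averaged over the blocks of group $j$, has conditional mean at least $1/2$. By Azuma's inequality, the occupied times of these blocks add up to at least $g\tau/4$, except with probability $e^{-\ell/32}$.

Suppose that they do, that $U_i$ is not congested, and that group $j$ is not lit at time $\tau$. Then no residual in group $j$ exceeds $2\tau$ during $[0,\tau]$. Hence episodes start at rate at least $c_0$ in each of its blocks that is occupied and not $H$-stalled. The integrated rate of episodes longer than $2\tau$ in the group is therefore at least
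\[
c_0(1/4-3v)\,g\tau\Fb(2\tau)\ge c\sqrt\ell,
\]
and yet no such episode starts. By the exponential martingale of a counting process, this has probability at most $e^{-c\sqrt\ell}$.

Thus Lemma~\ref{lem:comparison} applies. Take $o$ in group $1$ and condition on $r_o(0)>2\tau$, which has positive probability.
\end{proof}

\section{Threshold Analysis}\label{sec:threshold}

It remains to treat the laws for which \eqref{eq:conc} fails. The next lemma converts activity on one time scale into long episodes on the next. It is a form of Little's law~\cite{Little}. It uses only periods in which no long episode is present, and so it is unaffected by blocking.

\begin{lemma}\label{lem:hold}
Let $Y$ be a set of nodes of an open system, let $M\ge3$ be an integer, and let $\chi>0$. Let $T\ge t_0$ and $MT<S\le t_1$, and let $T'=nT\ge S$ with $n\in\mathbb N$. Suppose that, for $0\le j<n$,
\[
E\Bigl[\int_{jT}^{(j+1)T}\min(|I_t\cap Y|,M)\,dt\Bigm|\F_{jT}\Bigr]\ge\chi T .
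\]
Call $j$ \emph{held} if some node of $Y$ has residual at least $T$ at time $jT$. Then the expected fraction of held indices in $\{0,\dots,n-1\}$ is at least
\[
\Bigl(1-\frac S{T'}\Bigr)\frac x{1+x},\qquad x=\frac\chi{20}\bigl(m(S)-m(MT)\bigr).
\]
\end{lemma}

\begin{proof}
Condition on $\F_{jT}$, where $j<n-S/T$ is not held. List the lengths $R_1,R_2,\dots$ of the episodes starting in $Y$ during $(jT,(j+2)T]$, in chronological order. Stop early if $\sum_i\min(R_i,T)$ reaches $MT$, and let $\nu$ be the number listed. All older episodes end before $(j+1)T$. Hence
\[
\int_{(j+1)T}^{(j+2)T}\!\!\min(|I_t\cap Y|,M)\,dt\le\sum_{i\le\nu}\min(R_i,T)\le2MT .
\]
Since $1\le m(T)\le2$, Wald's identity gives $E[\nu]\ge\chi T/2$. It also shows that, after any listed episode, the conditional mean number of further ones is at most $2MT$.

For $s\in[MT,S]$, let $X$ count the listed episodes longer than $s$. Then $E[X]\ge\chi T\Fb(s)/2$. Conditioning on the first of them gives $E[X\mid X\ge1]\le1+2MT\Fb(s)\le5$. Therefore
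\[
P(X\ge1)\ge\chi T\Fb(s)/10 .
\]

For an integer $i\in[M,S/T]$, say that $j$ \emph{supports} $j+i-1$ if a listed episode is longer than $iT$. In that case, all of $j+2,\dots,j+i-1$ are held. The expected number of indices supported by $j$ is at least
\[
\frac\chi{10}\sum_{M\le i\le S/T}T\Fb(iT)\ge2x .
\]
Two indices that are not held can support a common index only if they are consecutive. If $h$ denotes the expected held fraction, it follows that $2h\ge2x(1-h-S/T')$, which is the claim.
\end{proof}

Put $\mu(t)=m(\min(t,t_1))$. If \eqref{eq:conc} fails, then
\begin{equation}\label{eq:slow}
\mu(ut)-\mu(t)\le CN^{-\gamma/4}\log u\qquad(t\ge t_0,\ u\ge2).
\end{equation}
We can then alternate Corollary~\ref{cor:amp} and Lemma~\ref{lem:hold} many times. As a result, even a very weak source keeps a block occupied most of the time. Let $p_0=\exp(-N^{\gamma/6})$.

\begin{lemma}\label{lem:boost}
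Suppose that \eqref{eq:conc} fails. There is $T^*\in[t_0,t_1]$ with $m(T^*)=m(t_0)+o(1)$ and the following property. If an open system containing a block $B$ satisfies
\begin{equation}\label{eq:seed}
E\Bigl[\int_s^t\one\{I_u\cap B\ne\emptyset\}\,du\Bigm|\F_s\Bigr]\ge2p_0(t-s)-t_0
\end{equation}
for $0\le s<t\le T^*$, then $B$ is occupied for an expected fraction at least $3/4$ of $[0,T^*]$.
\end{lemma}

\begin{proof}
Let $T_0=Nt_0/p_0$ and $j^*=\lceil\log_2(1/p_0)\rceil$. For $j<j^*$, define $S_j$ by
\[
m(S_j)=m(NT_j)+N^{-\gamma/2},
\]
and choose a multiple $T_{j+1}$ of $T_j$ in $[10S_j,20S_j]$. By \eqref{eq:slow}, the total increase of $\mu$ from $t_0$ along this construction is at most $CN^{\gamma/6-\gamma/4}\log N=o(1)$. Since $\mu(t_1)-\mu(t_0)=5\gamma$, all these times exist and are smaller than $t_1$. Put $T^*=T_{j^*}$.

We claim that, in each interval $[iT_j,(i+1)T_j]\subset[0,T^*]$, the occupied fraction has conditional mean at least $p_j=\min(2^jp_0,3/4)$ given $\F_{iT_j}$. For $j=0$, this follows from \eqref{eq:seed}.

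Assume the claim for $j$. Since $Nt_0/T_j\le p_0$, Corollary~\ref{cor:amp} verifies the hypothesis of Lemma~\ref{lem:hold} with $Y=B$, $M=N$, $T=T_j$, and $\chi=cN^\gamma p_j$. With $S=S_j$ and $T'=T_{j+1}$, we have $x\ge cN^{\gamma/2}p_j$. The block is occupied throughout the interval of a held index, and $0.9x/(1+x)\ge\min(2p_j,3/4)$. This proves the claim for $j+1$. Finally, $p_{j^*}=3/4$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Suppose, for a contradiction, that the epidemic dies out under Assumption~\ref{assm}. By Proposition~\ref{prop:first}, condition \eqref{eq:conc} fails.

\emph{Initial reach.} Let $x$ and $y$ be adjacent nodes of an open system. Since $m(t_0)\ge1$, the process $\min(r_y,t_0)$ has drift at least $d^{-1}\one\{x\in I_t\}-2\cdot\one\{y\in I_t\}$. Let $J_x$ be the conditional mean time for which $x$ is infected in $[s,t]$, given $\F_s$. Then $J_y\ge J_x/(2d)-t_0/2$. If $x$ is infected throughout and is joined to $y$ by a path of $h$ edges, iteration gives
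\[
J_y\ge(2d)^{-h}(t-s)-t_0 .
\]
Put $\ell_0=\lceil N^{\gamma/8}\rceil$. Since $(2d)^{-L\ell_0}\ge2p_0$, Lemma~\ref{lem:boost} yields $q(\ell_0,T^*)\le1/4$.

\emph{A long reach forces $m$ to grow slowly.} Let $\ell\ge\ell_0$ and $q(\ell,T)\le1/2$. For $t\in[2\ell T,t_1]$, let $\tau$ be the largest multiple of $T$ with $2\tau\le t$. Since the epidemic dies out, Proposition~\ref{prop:second} gives $t\Fb(t)\le4\tau\Fb(2\tau)<4\ell^{-1/2}$. Hence
\begin{equation}\label{eq:slower}
\mu(ut)-\mu(t)\le4\ell^{-1/2}\log u\qquad(t\ge2\ell T,\ u\ge1).
\end{equation}

\emph{Slow growth of $m$ extends the reach.} Let $\ell_{j+1}=\ell_j+\lfloor\ell_j/2\rfloor$, and note that $\sum_j\ell_j^{-1/2}\log\ell_j=o(1)$. Starting from $T_0=T^*$, we construct times $T_j$ such that, for a fixed $C$,
\begin{align}
q(\ell_j,T_j)&\le\tfrac14+C\textstyle\sum_{i<j}\ell_i^{-1/2},\label{eq:i1}\\
\mu(T_j)&\le\mu(T^*)+C\textstyle\sum_{i<j}\ell_i^{-1/2}\log\ell_i,\label{eq:i2}\\
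\mu(ut)-\mu(t)&\le5\ell_j^{-1/2}\log u\quad(t\ge T_j,\ u\ge2).\label{eq:i3}
\end{align}
These inequalities imply $q(\ell_j,T_j)\le1/2$ and $T_j<t_1$. They hold for $j=0$, the last one by \eqref{eq:slow}.

Given $\ell=\ell_j$ and $T=T_j$, define $S$ by $m(S)=m(\ell T)+\ell^{-1/2}$. By \eqref{eq:i2} and \eqref{eq:i3}, $S$ exists and is smaller than $t_1$. Choose a multiple $T_{j+1}$ of $T$ in $[\ell S,2\ell S]$. Then \eqref{eq:i2} for $j+1$ follows from \eqref{eq:i3}. Since $T_{j+1}\ge2\ell T$, inequality \eqref{eq:i3} for $j+1$ follows from \eqref{eq:slower}.

To prove \eqref{eq:i1}, consider an open system on $U(0,h)$ in which a node of $B_0$ has initial residual at least $T_{j+1}$. We may assume that $\ell<h\le\ell_{j+1}$, since smaller distances are covered by $q(\ell,T)$ and negative $h$ is treated in the same way. Let $Y$ be the union of the blocks $B_i$ with $\lfloor\ell/2\rfloor\le i\le\ell$. There are between $\ell/2$ and $\ell$ of them. In each interval of length $T$ in $[0,T_{j+1}]$, each is occupied for a conditional mean fraction at least $1/2$.

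Lemma~\ref{lem:hold} therefore applies with $M=\ell$, $\chi=\ell/4$, and $T'=T_{j+1}$. It shows that the expected fraction of indices that are not held is at most $C\ell^{-1/2}$. At a held index, some $B_i$ with $|h-i|\le\ell$ contains a node with residual at least $T$. Consequently,
\[
q(\ell_{j+1},T_{j+1})\le q(\ell,T)+C\ell^{-1/2},
\]
which completes the induction.

We have obtained $T_{j+1}\ge2T_j$ and $T_j<t_1$ for all $j$. This is impossible, so the epidemic survives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
It suffices to show, under Assumption~\ref{assm}, that $E[\zeta]\ge\exp(d^{\gamma/13})$ for a node $o$ of a block $B$. Averaging over at most $\exp(d^c)$ initial nodes then proves the theorem with $c=\gamma/26$. If \eqref{eq:conc} holds, the bound follows from Proposition~\ref{prop:first}.

Suppose that \eqref{eq:conc} fails, and modify the epidemic as follows. Whenever $B$ becomes unoccupied, make all nodes susceptible, wait an exponential time of rate $4p_0$, and start a new episode at $o$. The restriction of this process to $B$ is an open system. Its occupied periods are independent copies of a time $\zeta_B\le\zeta$.

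The process $\min(t_0,\max_{x\in B}r_x)$ has drift at least $4p_0-2\cdot\one\{I_t\cap B\ne\emptyset\}$, so \eqref{eq:seed} holds for all $s<t$. By Lemma~\ref{lem:boost}, the expected occupied fraction is at least $3/4$ in every interval of length $T^*$. If $E[\zeta_B]<\infty$, the renewal-reward theorem gives
\[
\frac{E[\zeta_B]}{E[\zeta_B]+1/(4p_0)}\ge\frac34 .
\]
In either case, $E[\zeta]\ge3/(4p_0)\ge\exp(d^{\gamma/13})$.
\end{proof}

\section{Conclusion}

For Poisson transmissions on lattices of large degree $d$, we have shown that the SIS epidemic threshold is $(1+o(1))/(dE[R])$, uniformly over all recovery distributions. We have also shown that the stability condition of~\cite{OP} asymptotically locates the jump of the mean extinction time on finite networks with large spectral radius $\rho$, maximum degree $O(\rho)$, and at most $\exp(\rho^c)$ nodes. In these settings, the insensitivity predicted by mean-field theory is a property of the stochastic process itself.

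Several questions remain open. The proof does not identify the rate of convergence, nor the first correction that depends on the law of $R$. It uses the translations of the lattice to place the blocks, so it does not cover all vertex-transitive graphs. Finally, it does not treat non-exponential transmission times.

\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon, ``A parallel algorithmic version of the local lemma,'' \emph{Random Structures \& Algorithms}, vol.~2, pp.~367--378, 1991.

\bibitem{BBN} F.~Ball, T.~Britton, and P.~Neal, ``On expected durations of birth-death processes, with applications to branching processes and SIS epidemics,'' \emph{Journal of Applied Probability}, vol.~53, pp.~203--215, 2016.

\bibitem{BDS} M.~Bramson, R.~Durrett, and G.~Swindle, ``Statistical mechanics of crabgrass,'' \emph{Annals of Probability}, vol.~17, pp.~444--481, 1989.

\bibitem{Cator} E.~Cator, R.~van de Bovenkamp, and P.~Van Mieghem, ``Susceptible-infected-susceptible epidemics on networks with general infection and cure times,'' \emph{Physical Review E}, vol.~87, 062816, 2013.

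\bibitem{Durrett} R.~Durrett, ``Oriented percolation in two dimensions,'' \emph{Annals of Probability}, vol.~12, pp.~999--1040, 1984.

\bibitem{FMUV} L.~R. Fontes, T.~S. Mountford, D.~Ungaretti, and M.~E. Vares, ``Renewal contact processes: phase transition and survival,'' arXiv:2101.06207, 2021.

\bibitem{Ganesh} A.~Ganesh, L.~Massouli\'e, and D.~Towsley, ``The effect of network topology on the spread of epidemics,'' in \emph{Proc. IEEE INFOCOM}, 2005, pp.~1455--1466.

\bibitem{GLM} N.~L. Garcia, D.~A. Luiz, and D.~M. Machado, ``Extinction and survival for a generalized contact process with deterministic cures,'' arXiv:2609.29425, 2026.

\bibitem{Griffeath} D.~Griffeath, ``The binary contact path process,'' \emph{Annals of Probability}, vol.~11, pp.~692--705, 1983.

\bibitem{Harris} T.~E. Harris, ``Contact interactions on a lattice,'' \emph{Annals of Probability}, vol.~2, pp.~969--988, 1974.

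\bibitem{HL} R.~Holley and T.~M. Liggett, ``Generalized potlatch and smoothing processes,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~55, pp.~165--195, 1981.

\bibitem{Kuulasmaa} K.~Kuulasmaa, ``The spatial general epidemic and locally dependent random graphs,'' \emph{Journal of Applied Probability}, vol.~19, pp.~745--758, 1982.

\bibitem{Little} J.~D.~C. Little, ``A proof for the queuing formula: $L=\lambda W$,'' \emph{Operations Research}, vol.~9, pp.~383--387, 1961.

\bibitem{Neal} P.~Neal, ``Endemic behaviour of SIS epidemics with general infectious period distributions,'' \emph{Advances in Applied Probability}, vol.~46, pp.~241--255, 2014.

\bibitem{OP} M.~Ogura and V.~M. Preciado, ``Stability of SIS spreading processes in networks with non-Markovian transmission and recovery,'' arXiv:1606.08518, 2016.

\bibitem{PS} R.~Pastor-Satorras, C.~Castellano, P.~Van Mieghem, and A.~Vespignani, ``Epidemic processes in complex networks,'' \emph{Reviews of Modern Physics}, vol.~87, pp.~925--979, 2015.

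\bibitem{Seiler} M.~Seiler, ``Contact process with viral load,'' arXiv:2507.04768, 2025.

\bibitem{WS} R.~R. Wilkinson and K.~J. Sharkey, ``Impact of the infectious period on epidemics,'' \emph{Physical Review E}, vol.~97, 052403, 2018.

\end{thebibliography}
\end{document}
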